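# One ant is not optimal: precise runtime bounds for the λ-ANT on BinVal

Claude

*Autonomous unpublished manuscript*

**Keywords:** Ant colony optimization, runtime analysis, lower bounds

**Abstract.** Doerr, Neumann, Sudholt and Witt (2011) proved that the ant colony optimizer 1-ANT solves BinVal with $O(n^2)$ expected evaluations if its evaporation factor $\rho$ is $\Omega(1/n)$. They conjectured that on BinVal and LeadingOnes a single ant minimizes the number of evaluations.

We disprove this conjecture for BinVal. For $\rho=c/n$ with constant $c>0$ and any constant number $\lambda$ of ants, the expected number of evaluations is
$$en\ln n-(1-\theta_\lambda)\,en\ln\ln n\pm O(n),$$
where $\theta_\lambda\in(0,1)$ is an explicit product that strictly decreases with $\lambda$. For constant $c\ge2$, the optimal number of ants is $\Theta(\log\log\log n)$. We also prove that no choice of $\rho$ and $\lambda$ brings the expected runtime on BinVal below $en\ln n-en\ln\ln n-O(n)$. The best choice meets this bound up to an additive $O(n\log\log\log n)$.

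## 1. Introduction

One purpose of runtime analysis is to explain how the parameters of a search heuristic should be set. In ant colony optimization (ACO), two basic parameters are the evaporation factor $\rho$ and the number $\lambda$ of ants per generation. The early analyses concentrated on $\rho$. Neumann and Witt [10] introduced the 1-ANT and found a phase transition between exponential and polynomial runtimes on OneMax, which Doerr and Johannsen [2] narrowed down.

Doerr, Neumann, Sudholt and Witt [5] located the transition for LeadingOnes and BinVal at $\rho=\Theta(1/(n\log n))$. Their upper bound for BinVal is $O(n^2(4e^2)^{1/(n\rho)})$, and we know of no better published bound for $\rho=\Theta(1/n)$. They also defined the $\lambda$-ANT and compared it experimentally with the 1-ANT, at equal values of $\rho$ and with $\lambda=n=64$. This led them to conjecture that one ant minimizes the number of evaluations on both functions. They further asked for situations in which more ants provably help.

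Results on evolutionary algorithms (EAs) make the conjecture plausible. Additional offspring do not reduce the order of the number of evaluations of the $(1+\lambda)$ EA on OneMax, LeadingOnes or BinVal [4, 6]. Several ants are needed under iteration-best update [9], but that model has no selection at all with one ant.

We show that the conjecture fails on BinVal. Let $\rho=c/n$ for a constant $c>0$, and let $\beta\approx1/(1+2c)$ be the weight that a pheromone update gives to the old values. For constant $\lambda$, the expected runtime is $en\ln n-(1-\theta_\lambda)en\ln\ln n\pm O(n)$, where
$$\theta_\lambda=\prod_{r\ge1}(1-\phi_r),\qquad \phi_r=\frac{1-(1-\beta^ra_r)^\lambda}{1-(1-a_r)^\lambda},\qquad a_r=\frac{1-\beta^r}{e}.\tag{1}$$
For $c=2$, for example, $\theta_1\approx0.760$ and $\theta_2\approx0.726$. For large $n$, two ants therefore beat one, three beat two, and so on. This holds in expectation and with probability $1-o(1)$. The optimal number of ants grows without bound, and it is $\Theta(\log\log\log n)$ if $c\ge2$. The advantage is asymptotic and of second order, so it does not conflict with the experiments in [5].

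Intuitively, an improvement on BinVal may destroy less significant ones. The pheromones remember a destroyed one for a few updates, and more ants get more attempts to restore it before it is forgotten. Near the right end of the string, $\theta_\lambda$ is the probability that this repair fails. Kötzing, Neumann, Sudholt and Wagner [7] proposed such a memory effect to explain their experiments with MAX-MIN ant systems. Here we quantify it, together with its dependence on $\lambda$.

The $(1+1)$ EA with mutation rate $1/n$ has no such memory. It needs $en\ln n\pm O(n)$ expected evaluations on every linear function with non-zero weights [1, 3, 11]. Hence the colonies above beat it on BinVal by $\Theta(n\log\log n)$. Our last theorem limits this effect: whatever $\rho$ and $\lambda$ are, the expected saving is at most $en\ln\ln n+O(n)$.

The proofs use drift arguments with position-dependent weights, as in [3, 11]. Our potential functions count a bit according to the pheromone bound it will reach next. Section 2 defines the algorithm, and Section 3 studies its updates. Sections 4 and 5 prove matching bounds for $\rho=c/n$. Section 6 treats arbitrary parameters. Two technical proofs are in the Appendix.

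## 2. The algorithm

The function $\mathrm{BinVal}(x)=\sum_{j=1}^n2^{n-j}x_j$ orders bit strings lexicographically, and we write $y\ge x$ for this order. By [5, Lemma 1], the $\lambda$-ANT with $0<\rho<1$ can be stated in terms of the probabilities $p_j$ of constructing a one and the number
$$\beta=\frac{1-\rho}{1-\rho+2n\rho}.$$

**Algorithm 1** ($\lambda$-ANT).

1. Set $p_j:=1/2$ for all $j$.
2. Each of $\lambda$ ants constructs a string, setting bit $j$ to 1 with probability $p_j$. All choices are independent. Let $y$ be a best of these strings.
3. If this is the first generation or $y\ge x$, set $x:=y$ and $p_j:=\beta p_j+(1-\beta)y_j$, truncated to $[1/n,1-1/n]$.
4. Go to 2.

The *runtime* $T$ is $\lambda$ times the number of generations until $x=1^n$. The truncation ensures $E[T]<\infty$. Throughout, $n$ is sufficiently large.

A *step* is a generation in which an update takes place. *State $s$* is the pair $(x,p)$ after step $s$, and $S$ is the index of the first optimal state. The words *zero* and *one* refer to bits of $x$. If a step changes $x$, its leftmost changed bit is the *pivot*. The pivot always changes from 0 to 1.

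An ant differs from $x$ at bit $j$ with probability $d_j=|x_j-p_j|$. A step replaces $d_j$ by $\max\{\beta d_j,1/n\}$ if the bit keeps its value, and by $\max\{\beta(1-d_j),1/n\}$ otherwise. We call bit $j$ *settled* if $d_j=1/n$.

A *run* of a bit is a maximal sequence of consecutive states in which it has the same value. In the $r$-th state of a run we have $d_j\le\max\{\beta^r,1/n\}$. Hence the bit is settled once the run has length $L=\lceil\ln n/\ln(1/\beta)\rceil$. This is the familiar freezing time [8].

## 3. On the effect of pheromone updates

Fix a state. An ant first differs from $x$ at a given zero $i$ with probability $q_i=d_i\prod_{j<i}(1-d_j)$. It reproduces $x$ with probability $q=\prod_j(1-d_j)$. With sums over zeros, let $Q_i=\sum_{k<i}q_k$ and $U=q+\sum_kq_k$. Thus $U$ is the probability that an ant's string is at least $x$.

Put $G(u)=1-(1-u)^\lambda$. The expected number of evaluations until the next step is the *cost* $\sigma=\lambda/G(U)$. Since $G(u)\ge\lambda u/(1+\lambda u)$, we have $\lambda\le\sigma\le\lambda+1/U$. Since $G$ is increasing and concave, $G(tu)/G(u)$ lies between 1 and $t$.

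**Lemma 1.** *The next step has the following properties.*

*(a) Bit $j$ changes with probability at most $\sigma d_j$.*

*(b) A zero $i$ is the pivot with probability $(1-Q_i)^\lambda\,G\big(q_i/(1-Q_i)\big)/G(U)$.*

*(c) Given pivot $i$, the new string behind $i$ is the best of $M\le\lambda$ independent samples, where $P(M\ge2)\le\lambda d_i$. Its law has density at most $\lambda$ with respect to that of a single sample. A one $j>i$ changes with probability at most $d_j$.*

**Proof.** Part (a) is a union bound over the ants, divided by $G(U)$.

The pivot is $i$ exactly if no ant first differs from $x$ at an earlier zero and some ant first differs at $i$. Given the first condition, each ant meets the second independently with probability $q_i/(1-Q_i)\le d_i$. Neither condition involves the bits behind $i$. This proves (b) and the first two claims of (c).

Finally, the best sample has a 0 at $j$ only if all samples that are best on the preceding bits have a 0 there. □

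By (c), a new run of ones becomes settled with probability at least $\prod_{r\ge1}(1-\beta^r)=\theta_1$, regardless of the past.

**Lemma 2.** *Let $1-\beta=\Omega(1)$ and $\lambda\le n^2$.*

*(a) Every bit has $O(1)$ runs in expectation. In particular, $O(n)$ steps have a pivot in expectation.*

*(b) Fix weights $w_j\in[0,1]$ of total at least $n/\ln n$. With probability $1-e^{-\Omega(n/\ln n)}$, the bits that are zeros in all of the first $L$ states have total weight $\Omega(\sum_jw_j)$.*

**Proof.** (a) Let $u_j$ be the expected number of runs of ones that bit $j$ begins up to some fixed step. In expectation, at most $(1-\theta_1)u_j$ of them end unsettled. A settled run can end only in a step with a pivot $i<j$, and then with probability at most $1/n$. Every such step begins a run of ones at $i$. Hence $\theta_1u_j\le1+\frac1n\sum_{i<j}u_i$, and induction gives $u_j\le e^{1/\theta_1}/\theta_1$.

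(b) Consider a reference process that chooses pivots by the true rule but draws the string behind the pivot as a single sample. Its first string is also a single sample. The first $L$ true steps have density at most $\lambda^L=e^{O(\ln^2n)}$ with respect to this process.

Generate its samples by comparing $p_j$ with independent uniform numbers. Call $j$ *idle* if its number for step $r+1$ exceeds $\max\{\beta^r/2,1/n\}$ for all $0\le r<L$. Bits are idle independently, each with probability at least $\theta_1/2$. An idle bit stays a zero unless it is one of the at most $L$ pivots. A Chernoff bound completes the proof. □

**From here to the end of Section 5, and in the Appendix, $\rho=c/n$ for a constant $c>0$, and $\lambda\le\ln n$.** Hidden constants depend only on $c$. Define
$$D=\sum_{j\text{ unsettled}}d_j,\qquad Z=\sum_{j\text{ zero}}d_j.$$
The next lemma is proved in the Appendix.

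**Lemma 3.** *There is a constant $K=K(c)\ge1$, with $K=1$ for $c\ge2$, such that the following holds for $\Lambda=\lambda^K$ and $A=\min\{1,D+\Lambda Z\}$.*

*(a) If $D\le3$, then $\sigma=O(\lambda)$ and every later state has expected cost $O(\Lambda)$. This remains true given the pivot of the next step, or given that it has none.*

*(b) $E\big[\sum_s\sigma_sA_s\big]=O(\Lambda n)$.*

We may therefore afford an error of $O(\sigma A)$ evaluations in each state. We first bound the risk that a bit changes before it settles.

**Lemma 4.** *Let $D\le3$.*

*(a) An unsettled bit $j$ changes before it settles with probability $O(d_j)$ if it is a one, and $O(\Lambda d_j)$ if it is a zero. This remains true given that the next step has any specified pivot other than $j$, or none.*

*(b) Given that the next pivot is $i$, bit $i$ changes again before it settles with probability $O(\Lambda Z_{<i})$, where $Z_{<i}$ sums $d_k$ over the zeros $k<i$.*

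**Proof.** The first change of a one $j$ occurs $r+1$ steps from now with probability at most $\max\{\beta^rd_j,1/n\}$. By Lemmas 1 and 3(a), the same bound holds for a zero with an additional factor $O(\Lambda)$. Summing over all $r$ with $\beta^rd_j>1/n$ gives (a).

In (b), the first later pivot to the left of $i$ must be one of the present zeros. Such a pivot occurs within $r$ further steps with probability $O(r\Lambda Z_{<i})$. Given a pivot to the left of $i$ in the $r$-th further step, a still unsettled run of $i$ ends with probability at most $\beta^r$. Now sum over $r$. □

A state is *quiet* if $A\le A_0$, for a small constant $A_0\le1/10$. By Lemma 4(a), we can choose $A_0$ so that in a quiet state every unsettled zero settles unchanged with probability at least $1/2$.

Put $\sigma^*=\lambda/G(1/e)$ and $\gamma=\sigma^*/(en)=\Theta(\lambda/n)$. In a quiet non-optimal state, $U=(1\pm O(A))/e$. In any state, $\sigma^*\le e\sigma$. Hence $|\sigma-\sigma^*|=O(\sigma A)$ in all non-optimal states, and Lemma 3(b) gives
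$$E[T]=en\gamma\,E[S]\pm O(\Lambda n).\tag{2}$$

We now turn to the numbers $\phi_r=G(\beta^ra_r)/G(a_r)$ and $\theta=\theta_\lambda$ from (1).

**Lemma 5.** *We have $\phi_r\le\lambda\beta^r$ and $\theta_1^\lambda\le\theta_\lambda\le1-\phi_1\le e^{-\Omega(\lambda)}$. Moreover, $\theta_\lambda$ strictly decreases with $\lambda$.*

**Proof.** Mark each of $\lambda$ objects with probability $a_r$, and select each marked object with probability $\beta^r$. Then $\phi_r$ is the probability that some object is selected, given that some object is marked. Hence
$$(1-\beta^r)^\lambda\le1-\phi_r\le(1-\beta^ra_r)^\lambda,$$
which implies the bounds. Furthermore,
$$\phi_r=\beta^r\,\frac{\sum_{k=0}^{\lambda-1}(1-\beta^ra_r)^k}{\sum_{k=0}^{\lambda-1}(1-a_r)^k}.$$
The ratio of the $k$-th terms strictly increases with $k$, so $\phi_r$ strictly increases with $\lambda$. □

Let $v_i=(n-i)/n$. For a fixed state we consider three kinds of events.

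- $\mathcal C$: no currently unsettled bit changes before it settles.
- $\mathcal H_j$, for a settled one $j$: bit $j$ changes in the next step and next settles as a zero.
- $\mathcal H_j^*$: both $\mathcal H_j$ and $\mathcal C$ occur, and the next step changes only $j$ and the pivot.

**Lemma 6.** *Let $i$ be a settled zero in a quiet state.*

*(a) The next pivot is $i$ with probability $\gamma e^{v_i}(1\pm O(A))$. Given this pivot, $\mathcal C$ fails with probability $O(A)$.*

*(b) Given pivot $i$, for every settled one $j>i$ both $\mathcal H_j$ and $\mathcal H_j^*$ have probability $(\theta\pm O(v_i+A))/n$.*

**Proof.** We have $\lambda/n\le\lambda Z\le A$, $Q_i\le Z$ and $q_i=e^{v_i-1}(1\pm O(A))/n$. So (a) follows from Lemmas 1(b) and 4(a).

Given pivot $i$, bit $j$ changes with probability at most $1/n$. By Lemma 1(c), exactly $i$ and $j$ change with probability at least $(1-\lambda/n)(1-v_i-D)/n$. We condition on the latter event. The new state has $D\le3$, so $\mathcal C$ still fails with probability $O(A)$. Below, $A$ and $Z$ refer to the original state.

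Suppose that $r-1$ steps without a pivot follow, and let $f_r$ be the conditional probability that $j$ next settles as a zero. It remains to show $f_1=\theta\pm O(v_i+A)$. If $j$ is still unsettled after these steps, then $d_i=d_j=\beta^r(1-1/n)$, and no other $d_k$ has grown. Therefore
$$q_j=\beta^ra_re^{\pm O(v_i+A)},\qquad U=a_re^{\pm O(v_i+A)},\qquad Q_j\le Z.$$

Put $\varepsilon_r=\min\{1,\Lambda\beta^r\}\ge\phi_r$. By Lemmas 1, 3(a) and 4, the following step has three possible outcomes.

- With probability $\phi_r(1\pm O(v_i+A))$, its pivot is $j$. Then $j$ next settles as a zero with probability $O(A)$.
- With probability $O(\lambda Z)=O(A)$, it has another pivot. Then $j$ next settles as a zero with probability $1-O(\varepsilon_r)$.
- Otherwise it has no pivot, and this probability is $f_{r+1}=1-O(\varepsilon_r)$.

Together these give
$$f_r=(1-\phi_r)f_{r+1}\pm O\big((v_i+A)\varepsilon_r\big).$$
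The recursion ends with $f_r=1$ when $j$ is settled. At that point $\prod_{k\ge r}(1-\phi_k)=1-O(\lambda/n)$. Unrolling yields
$$|f_1-\theta|=O(v_i+A)\big(1+(1-\phi_1)\Lambda\big),$$
and $(1-\phi_1)\Lambda=O(1)$ by Lemma 5. □

## 4. A lower bound for BinVal

In this section and the next, let $\delta=1/\ln n$ and
$$t_0=\ln n-(1-\theta)\ln\ln n=\ln(n\delta^{1-\theta}).$$
For weights $w_j$ we write $W_i=\frac1n\sum_{j>i}w_j$. Let $\xi_j(s)$ indicate that bit $j$ is a zero in the first state $s'\ge s$ in which it is settled. This variable depends on the future. It satisfies $\xi_j(s+1)=\xi_j(s)$ unless $j$ is settled in state $s$ and changes in the next step.

**Theorem 1.** *For $\rho=c/n$ with constant $c>0$ and $\lambda\le\ln n$, the $\lambda$-ANT on BinVal satisfies*
$$E[T]\ge en\ln n-(1-\theta_\lambda)\,en\ln\ln n-O(\lambda^Kn).$$

**Proof.** Let $C_1$ be the hidden constant in Lemma 6(b). Define weights from right to left by
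$$w_i=1\ \text{ if }v_i\le\delta,\qquad w_i=(\theta-2C_1v_i)^+\,W_i/v_i\ \text{ otherwise}.$$
Inductively $w_i\le1$. For $v_i>\delta$ we have $W_i\ge\delta$ and
$$W_{i-1}=W_i\Big(1+\frac{(\theta-2C_1v_i)^+}{n-i}\Big).$$
Multiplying these factors gives $\sum_jw_j=\Omega(n\delta^{1-\theta})$.

Let $\Phi_s=B+\sum_jw_j\xi_j(s)$ for a large constant $B\ge2$. Then $\Phi_S=B$, and $E[\ln\Phi_1]\ge t_0-O(1)$ by Lemma 2(b). We claim that in a non-optimal state with $\nu$ unsettled bits,
$$E[\ln\Phi_{s+1}-\ln\Phi_s\mid\text{state }s]\ge-\gamma e^\delta-O\Big(\frac{\sigma A}n+\frac{\gamma\nu}{\delta n}\Big).\tag{3}$$
Lemma 2(a) gives $E[\sum_s\nu_s]=O(nL)$. Summing (3) over $s<S$ and using Lemma 3(b) therefore yields
$$\gamma E[S]\ge t_0-O(\Lambda),\tag{4}$$
and the theorem follows from (2).

To prove (3), let $X$ be the weight of the pivot if it is a settled zero, and $X=0$ otherwise. Let $X'$ be the total weight of the other settled zeros that change. If the state is quiet and the pivot is a settled zero, let $Y=\sum_jw_j\mathbf 1_{\mathcal H_j^*}\le1$. Otherwise let $Y=0$. Then $\Phi_{s+1}\ge\Phi_s-X-X'+Y$ and $X'Y=0$, so
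$$\ln\Phi_{s+1}-\ln\Phi_s\ge\ln\Big(1+\frac{Y-X}{\Phi_s}\Big)-\frac{X'}{\Phi_s-X-X'}.\tag{5}$$

*The second term.* Let $\Phi^\circ\le\Phi_s$ be $B$ plus the weight of the settled zeros, and let $N$ be the number of settled zeros that change. The fraction is at most $X'(1+N)/\Phi^\circ$. Given any pivot, its expectation is at most $4\lambda/n$ by the density bound in Lemma 1(c). A pivot exists with probability at most $\min\{1,\sigma Z\}$, and
$$\lambda\min\{1,\sigma Z\}\le\sigma A.\tag{6}$$
So this term contributes at least $-O(\sigma A/n)$.

*The first term.* It is always at least $-2X/\Phi^\circ$, and each settled zero is the pivot with probability at most $\sigma/n$. This proves (3) for states that are not quiet. In a quiet state, it shows with Lemma 6(a) that the complement of $\mathcal C$ contributes at least $-O(\sigma A/n)$.

On $\mathcal C$, the value $\Phi_s$ equals $\Psi=B+\sum_{j\text{ zero}}w_j$, which is determined by the state. We use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the bound $(Y-X)^2\le X+Y$, and the fact that $Y=0$ outside $\mathcal C$. They show that the contribution of $\mathcal C$ is at least
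$$-\Big(1-\frac1\Psi\Big)\frac{E[X-Y]}\Psi-\frac{2E[X]}{\Psi^2}.\tag{7}$$

A settled zero $i$ with $v_i\le\max\{\delta,A\}$ contributes at most $\gamma(e^\delta+O(A))w_i$ to $E[X-Y]$. Given any other settled zero $i$ as pivot, each event $\mathcal H_j^*$ with $j>i$ has probability at least
$$\frac{(\theta-2C_1v_i)^+}n=\frac{v_iw_i}{nW_i}.$$
The settled ones behind $i$ weigh at least $nW_i-\nu-(\Psi-B)$. Hence
$$E[Y\mid\text{pivot }i]\ge v_iw_i-\frac{\nu w_i}{\delta n}-\frac{\Psi-B}n.$$
We have $e^v(1-v)\le1$, and there are at most $nZ\le nA$ settled zeros. Lemma 6(a) now gives
$$E[X-Y]\le\gamma\Big(e^\delta+O\Big(A+\frac\nu{\delta n}\Big)\Big)(\Psi-B).$$
It also gives $E[X]\le C_2\gamma\Psi$ for a constant $C_2$ that does not depend on $B$. For $B\ge2C_2$, expression (7) is thus at least $-\gamma\big(e^\delta+O(A+\nu/(\delta n))\big)$. Since $\gamma=O(\sigma/n)$, this proves (3). □

## 5. An upper bound for BinVal

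The upper bound must account for further damage: the repair of one bit can destroy other bits. It must also cover zeros at all positions, so we use a family of potentials.

**Theorem 2.** *For $\rho=c/n$ with constant $c>0$ and $\lambda\le\ln n$, the $\lambda$-ANT on BinVal satisfies*
$$E[T]\le en\ln n-(1-\theta_\lambda)\,en\ln\ln n+O(\lambda^Kn).$$

The error term is $O(n)$ for constant $\lambda$, and $O(\lambda n)$ for $c\ge2$.

**Proof.** Fix $u\in\{0,\delta,2\delta,\dots\}$ with $u<1$. Let $g=\gamma(1+u-2\delta)$ and $\zeta=1/(1-g)$. The constants $C_3,C_4\ge1$ are chosen below, in this order. Put $w_i=0$ for $v_i<u$, and otherwise
$$w_i=\frac{1+(\theta+\delta+C_4v_i)W_i}{v_i-u+\delta}.$$
Also put $\hat W_i=\frac{C_3}n\sum_{j>i}(w_j+\hat W_j)$. Then $W_i\le w_i$, and induction gives $\hat W_i\le C_3e^{C_3}W_i$.

*The potential.* Let $s_j\ge s$ be the first state in which $j$ is settled. Define $\Phi_s=\sum_j\varphi_j(s)$, where
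$$\varphi_j(s)=E\Big[w_j\xi_j(s)\zeta^{s_j-s}+\hat W_j\sum_{s<s'\le s_j}\zeta^{s'-s}\,\mathbf 1\{j\text{ is the pivot of step }s'\}\ \Big|\ \text{state }s\Big].$$
This term equals $w_j$ for a settled zero and 0 for a settled one.

Let $N_j$ be the number of new runs of ones that $j$ begins before settling. It has a geometric tail, since each such run settles with probability at least $\theta_1$. Bit $j$ is the pivot at most $N_j$ times, and $s_j-s\le(2N_j+2)L$. As $\zeta^L=1+O(\gamma L)=1+o(1)$, we obtain
$$w_j\pi_j\le\varphi_j\le w_j\big(\pi_j+O(\gamma L)\big)+O(\hat W_j)\le C_3(w_j+\hat W_j),\tag{8}$$
where $\pi_j=P(\xi_j(s)=1\mid\text{state }s)$. This fixes $C_3$.

*The drift.* We claim that, for a constant $C_5$,
$$E[\Phi_{s+1}\mid\text{state }s]\le(1-g+C_5\sigma A/n)\,\Phi_s.\tag{9}$$
We charge all gains at settled ones to the pivot of the step.

First let $j$ be unsettled. By definition, its new term has expectation $(1-g)\varphi_j-\hat W_jP(\text{pivot }j)$. Given pivot $j$, the settled ones gain at most $\hat W_j$ in expectation, by (8) and Lemma 1(c). So $j$ accounts for at most $(1-g)\varphi_j$.

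Now let $i$ be a settled zero. By (6), it changes without being the pivot with probability at most $\sigma A/n$. It then gains $O(w_i)$. If $i$ is the pivot, it and the settled ones together gain $O(w_i)$ in expectation. This event has probability at most $\sigma/n$, and $g=O(\sigma/n)$. Hence (9) holds in states that are not quiet.

In a quiet state, condition on pivot $i$. The new term of $i$ receives a contribution only if $i$ changes again before settling, which must happen within $L$ steps. By Lemma 4(b) and (8), its expectation is $O(A)w_i$. By Lemma 6(b) and (8), the settled ones gain at most
$$\big(\theta+O(v_i+A+\gamma L)\big)W_i,$$
where we used $\frac1n\sum_{j>i}\hat W_j=O(v_iW_i)$. These hidden constants do not depend on $C_4$. Multiply by the probability in Lemma 6(a). For $C_4$ large enough, the expected change due to pivot $i$ is at most
$$\gamma\big(-(1+v_i)w_i+(\theta+C_4v_i)W_i+O(A+\gamma L)w_i\big)\le-gw_i+O(\gamma A)w_i.$$
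Here we used the definition of $w_i$ and $\gamma L=o(\delta)$. This proves (9).

*The initial value.* Let $\theta'=\theta+\delta+C_4u$. For $v_i\ge u$,
$$1+\theta'W_{i-1}\le(1+\theta'W_i)\Big(1+\frac{\theta'}{n(v_i-u+\delta)}+\frac{C_4}n\Big).$$
Hence $\theta'W_0=O(\delta^{-\theta'})$. By (8), $\Phi_1=O(nW_0)=O(n\delta^{-\theta-C_4u}/\theta)$.

*The hitting time.* Let $R=\frac{C_5}n\sum_s\sigma_sA_s$, so that $E[R]=O(\Lambda)$. Let $S'$ be the index of the last quiet non-optimal state, or 0 if there is none. Such a state has a zero $j$, and $u\le v_j<u+\delta$ for one of our values $u$. For this $u$ we have $w_j\ge1/(2\delta)$ and $\pi_j\ge1/2$. Thus $\Phi_{S'}\ge1/(4\delta)$.

By (9), the process
$$\Phi_s\exp\Big(g(s-1)-\frac{C_5}n\sum_{s'<s}\sigma_{s'}A_{s'}\Big)$$
is a non-negative supermartingale. Let $r\ge0$ and $t=t_0+\ln(1/\theta)+r$, and recall that $\ln(1/\theta)=O(\lambda)$. The maximal inequality and a union bound over $u$ give
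$$P\big(\gamma(S'-1)\ge t,\ R\le r/4\big)\le O(1)\,e^{-3r/4+2\delta t}\sum_ue^{-u(t-C_4\ln\ln n)}=O(e^{-r/2}).$$
The sum is $O(1)$ because $\delta(t-C_4\ln\ln n)\ge1/2$. Integrating over $r$ yields $E[(\gamma S'-t_0)^+]=O(\lambda+E[R])$.

Only $O(R/\gamma)$ states are not quiet. Therefore
$$E[(\gamma S-t_0)^+]=O(\Lambda),\tag{10}$$
and the theorem follows from (2). □

Averages can be dominated by outliers, which is why [5] also applies a rank test. The conjecture fails in that sense as well.

**Corollary 1.** *Let $\rho=c/n$, and let $c>0$ and $\lambda<\lambda'$ be constants. On BinVal, $E[T_\lambda]-E[T_{\lambda'}]=\Theta(n\ln\ln n)$, and independent runs satisfy $T_{\lambda'}<T_\lambda$ with probability $1-o(1)$.*

**Proof.** Since $\beta\to1/(1+2c)$, Lemma 5 gives $\theta_\lambda-\theta_{\lambda'}=\Omega(1)$. By Markov's inequality, it suffices to show $E|T-en\,t_0|=O(n)$ for every constant number of ants.

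Equations (4) and (10) give $E|\gamma S-t_0|=O(1)$. Given the sequence of states, the waiting times between steps are independent multiples of geometric variables, with means $\sigma_s$. Couple them monotonically with such variables of mean $\sigma^*$. This gives
$$E|T-\sigma^*S|\le E\sum_{s<S}|\sigma_s-\sigma^*|+O\big(\sqrt{E[S]}\big)=O(n).\qquad\square$$

## 6. Generalization to all parameter settings

Perfect repair would correspond to $\theta=0$. We now show that no parameter setting does better than that, up to $O(n)$.

**Theorem 3.** *Uniformly over all $\rho\in(0,1)$ and $\lambda\ge1$, the $\lambda$-ANT on BinVal satisfies*
$$E[T]\ge en\ln n-en\ln\ln n-O(n).$$
*If $\rho=c/n$ for a constant $c>0$, a term $\Omega(n\min\{\lambda,\sqrt n\})$ may be added to the right-hand side.*

**Proof.** Since $T\ge\lambda$, we may assume $\lambda\le n^2$. Let $\varepsilon=1-\beta$. Call the last $m=\lceil n/\ln n\rceil$ bits the *tail* and the others the *head*.

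Let $\mu$ be the law of an ant's head. Every head has probability at most $\bar q=(1-1/n)^{n-m}\le e^{-1+m/n}$. In this proof, $q$ and $Q$ denote the probabilities that an ant's head equals or exceeds the head of $x$, respectively, and $U=q+Q$.

A *leader* of a generation is an ant whose head is maximal among all ants and at least the head of $x$. Let $\ell$ be the expected number of leaders in the current state. Put $P_1=G(Q)$ and $P_2=1-(1-Q)^{\lambda-1}$. With $y$ ranging over heads,
$$\ell=\lambda\sum_{y\ge x}\mu(y)\,\mu(\le y)^{\lambda-1}\le\lambda q(1-P_2)+P_1+\lambda P_2\max_{y>x}\mu(y).\tag{11}$$
The three terms bound the leaders with the old head, a unique improving leader, and improving leaders tied with another ant. Clearly also $\ell\le\lambda U$.

Suppose that a state with $\Omega(m)$ settled zeros in the tail has been reached. Let $z$ count those that have not changed since. An accepted ant is a leader, and tails are independent of heads. So a generation changes a given one of these bits with probability at most $\ell/n$, and a given pair with probability at most $\ell/n^2$.

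If $k$ of them change, the harmonic number $H_z$ drops by at most $(k+\binom k2)/z$. Its expected drop is thus at most $(1+m/n)\ell/n$. Summing over the remaining generations gives
$$E\Big[\sum\ell\Big]\ge n\ln n-n\ln\ln n-O(n).\tag{12}$$
In this situation it suffices to show $E[\sum\ell]\le\bar qE[T]+O(n)$. We distinguish three cases, with a small constant $c_0>0$.

**Case 1: $\varepsilon\ge10^{-5}$, or $\rho=c/n$.** By Lemma 2(b), with probability $1-e^{-\Omega(n/\ln n)}$, state $L$ has $\Omega(m)$ settled zeros in the tail and $\Omega(n)$ in the head. By (11), $\ell\le\lambda\bar q+P_1$. By Lemma 2(a), $E[\sum P_1]=O(n)$. This proves the first claim.

For $\rho=c/n$ we have $d_j\le\beta(1-1/n)$, so $\mu(y)\le\beta\bar q$ for $y>x$. Since $\lambda P_2\ge(\lambda-1)P_1$,
$$\ell\le\lambda\bar q+P_1-(1-\beta)\bar q(\lambda-1)P_1.\tag{13}$$
All settled zeros in the head must change, and they can do so only in steps that improve the head. Let $N$ be the number of them that change in a step with a given pivot.

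For $\lambda\le n/2$, reveal the samples of Lemma 1(c) from left to right, discarding those that fall behind. When a settled zero changes while several samples remain, exactly one sample survives with probability at least $1/2$. Once only one remains, at most one further change is expected. Including the pivot, $E[N]\le4$, and so $E[\sum P_1]=\Omega(n)$.

For larger $\lambda$, the density bound gives $E[N]\le\ln E[e^N]=O(\ln n)$, and so $E[\sum P_1]=\Omega(n/\ln n)$. The second claim now follows from (12) and (13).

**Case 2: $\varepsilon\le c_0/\ln n$.** We follow the proof of [5, Theorem 1]. In the first $k=\lfloor\ln n/(4c_0)\rfloor$ states, all $p_j$ lie in $[1/4,3/4]$. By Lemma 1(b) and concavity of $G$, the leftmost zero $i$ is the next pivot with probability at least $d_i\ge1/4$. Hence state $k$ has at least $k/8$ leading ones with probability $1-o(1)$.

For small $c_0$, an ant reproduces them with probability at most $(3/4)^{k/8}\le n^{-3}$. So with probability $1-o(1)$, the first $n^2$ ants all use probabilities in $[1/4,3/4]$ and none is optimal. Thus $E[T]=\Omega(n^2)$.

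**Case 3: $c_0/\ln n<\varepsilon<10^{-5}$.** We first establish the premise of (12). Consider a bit that selection ignores. A step multiplies $E[p(1-p)]$ by $1-\varepsilon^2$, and truncation adds between 0 and $1/n$. After $s_1=\lceil2\varepsilon^{-2}\ln(1/\varepsilon)\rceil$ steps we have $E[p(1-p)]\le\varepsilon^2$. By symmetry and Markov's inequality, $p\le\varepsilon/4$ then holds with probability at least $1/3$.

Given this, the next $L$ accepted values are all 0 with probability at least $3/4-L/n$. So the bit is a settled zero in state $s_2=s_1+L$ with probability at least $1/6$. Up to that state,
$$E[p(1-p)]\ge(1-\varepsilon^2)^{s_2}/4\ge n^{-1/10}.$$

Divide the start of the head into $s_2$ blocks of $\lceil\sqrt n\rceil$ bits, which is possible since $s_2$ is polylogarithmic. Modify the algorithm so that, while seeking step $s$, it compares only the first $s$ blocks and breaks ties by ant number. In this process the ignored bits evolve independently, as just described. By Chernoff bounds, with probability $1-e^{-n^{\Omega(1)}}$ both of the following hold:

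- State $s_2$ has $\Omega(m)$ settled zeros in the tail.
- For every $s\le s_2$, block $s$ has $\sum p_j(1-p_j)\ge n^{1/3}$ while step $s$ is sought.

Under the second condition, an ant matches any given string on block $s$ with probability at most $e^{-n^{1/3}}$. The two algorithms agree as long as the ants and $x$ are pairwise different on that block. Apply a union bound over at most $n^2$ generations. With probability $1-e^{-n^{\Omega(1)}}$, the true algorithm either has $T\ge n^2$ or reaches the premise of (12).

To bound $\sum\ell$, we use the bounded potential
$$\psi=20\big(U+Q+2\min\{1/100,\ \ln(\bar q/q)\}\big).$$
An update towards a fixed head moves each $d_j$ to a value in $[\beta d_j,d_j]$. Since $1-U=\sum_{j\text{ one}}d_j\prod_{k<j}(1-d_k)$, with $j$ in the head, the update raises $U$ by at most $\varepsilon$. It also raises $U$ by at most $\sum_j|\Delta d_j|\le\Delta\ln q$. Hence $U+Q=2U-q$ rises by at most $2\min\{\varepsilon,\Delta\ln q\}$.

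A step that keeps the head occurs with probability at most $\lambda(1-P_2)$ per generation. It has $\Delta\psi\le0$ if $\ln(\bar q/q)\le1/100$, and $\Delta\psi\le40\varepsilon\le\bar q-q$ otherwise.

A step that improves the head occurs with probability $P_1$. The quantity $\mu(\ge y)+\mu(>y)$ decreases in $y$, and telescoping gives
$$\sum_{y>x}\mu(y)\big(\mu(\ge y)+\mu(>y)\big)=Q^2.$$
Its mean for the winning head is therefore at most $Q$. Including the update, such a step has
$$E[\Delta\psi]\le20(-U+2\varepsilon+1/50)\le1-20U.$$

If $U\ge1/10$, these bounds and (11) give $\ell+E[\Delta\psi]\le\lambda\bar q$ per generation. If $U<1/10$, then $\ell$ and $E[\Delta\psi]$ are both at most $\lambda U$, and the same inequality holds. Summing yields $E[\sum\ell]\le\bar qE[T]+O(1)$. □

**Corollary 2.** *Let $\rho=c/n$ for a constant $c>0$. Every number of ants that minimizes $E[T]$ on BinVal is $\Omega(\ln\ln\ln n)$ and $O((\ln\ln\ln n)^K)$. For $c\ge2$ it is $\Theta(\ln\ln\ln n)$. Moreover, the infimum of $E[T]$ over all $\rho$ and $\lambda$ is*
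$$en\ln n-en\ln\ln n\pm O(n\ln\ln\ln n).$$

**Proof.** By Lemma 5, some $\lambda_0=\Theta(\ln\ln\ln n)$ has $\theta_{\lambda_0}\le1/\ln\ln n$. By Theorem 2, it achieves
$$E[T]\le en\ln n-en\ln\ln n+O(\lambda_0^Kn).$$
With $c=2$ and Theorem 3, this proves the last claim.

The second part of Theorem 3 shows that every minimizer $\lambda^*$ is $O(\lambda_0^K)$. Theorem 1 then gives $\theta_{\lambda^*}\ln\ln n=O(\lambda_0^{K^2})$. Since $\theta_{\lambda^*}\ge\theta_1^{\lambda^*}$, we get $\lambda^*=\Omega(\ln\ln\ln n)$. □

## 7. Conclusions

For $\rho=c/n$ with constant $c$, one ant is optimal on BinVal in the leading term of the runtime, but no fixed number of ants is optimal in the second term. Additional ants make the repair of a lost bit fail with exponentially smaller probability. No choice of parameters saves more than $en\ln\ln n+O(n)$ expected evaluations over the $(1+1)$ EA.

Our refutation compares colonies at equal $\rho$, as the experiments in [5] do. We have not decided whether one ant can be optimal when $\rho$ is tuned separately for each $\lambda$. We have also not treated the LeadingOnes half of the conjecture, nor decided whether $K=1$ is admissible for $c<2$.

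## Appendix

We first bound the cost of the initial states. The induction over the bits behind the pivot adapts [5, Lemma 3].

**Lemma 7.** *For $s=O(\ln n)$ we have $E[\sigma_s]=n^{o(1)}$.*

**Proof.** Let $\Gamma=\ln^2n$. For a state and an integer $r\ge0$, put $d_j^{(r)}=\max\{\beta^rd_j,1/n\}$ and $m_j=\min\{1,\Gamma d_j^{(r)}\}$. Define affine maps of $[1,\infty)$ by
$$F_j(z)=\frac{1-1/n}{1-d_j^{(r)}}\,z\ \text{ for a one},\qquad F_j(z)=m_j+(1-m_j)z\ \text{ for a zero}.$$
Let $z_{n+1}=1$ and $z_j=F_j(z_{j+1})$. Write $J_s^{(r)}$ for the value of $z_1$ in state $s$.

Take $r=0$, and let $U_j$ be the probability that an ant's suffix from position $j$ is at least that of $x$. Backward induction gives
$$U_j\ge\frac{(1-1/n)^{n+1-j}}{\Gamma z_j}.$$
For a one, this follows from $U_j=(1-d_j)U_{j+1}$. For a zero, use $U_j=d_j+(1-d_j)U_{j+1}$, the bounds $m_j/\Gamma\le d_j\le m_j$, and convexity of $1/z$. Hence $1/U\le4\Gamma J_s^{(0)}$ in state $s$.

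Now let $b=\beta^{r+1}$ and $\eta=\max\{b,1/(\Gamma(1-\beta))\}\le\beta$. We claim that
$$E[J_{s+1}^{(r)}\mid\text{state }s]\le(1+O(\lambda\eta))\,J_s^{(r+1)}.\tag{14}$$
Without a pivot, $J_{s+1}^{(r)}=J_s^{(r+1)}$. Given a pivot, the maps before it are the same for both quantities. They have non-negative coefficients, so their composition $F$ satisfies $F(z)\le zF(1)\le zJ_s^{(r+1)}$. The map of the pivot multiplies by at most $1/(1-b)$.

Suppose first that the bits behind the pivot form a single sample, and let $z=1/(1-\eta)$. For a bit sampled with probability $p$,
$$E[F_j(z)]\le z+z(1-p)\Big(\frac{bp}{1-b+bp}-\eta\min\{1,\Gamma bp\}\Big)\le z,$$
because the fraction is at most $\min\{b,bp/(1-\beta)\}$. By independence, the composition of these maps sends 1 to a value with mean at most $z$. Under the true law, the expected excess over 1 is at most $\lambda(z-1)$. This proves (14).

The same argument gives $E[J_1^{(r)}]\le1+O(\lambda\eta)$. Therefore
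$$E[J_s^{(0)}]\le\prod_{r=1}^s\big(1+O(\lambda\beta^r+\lambda/\Gamma)\big)=e^{O(\ln^2(2\lambda))}=n^{o(1)},$$
and the lemma follows from $\sigma\le\lambda+1/U$. □

**Proof of Lemma 3.** We construct a function $V$ of the state with $1\le V\le e^{O(D)}$ and $1/q\le4V$. Given any pivot or none, its next value $V'$ will satisfy
$$E[V']\le O(\lambda^\alpha)\,V^\kappa\tag{15}$$
for constants $\alpha>0$ and $0<\kappa<1$. We then set $K=\max\{1,\alpha/(1-\kappa)\}$.

*The case $c\ge2$.* Here all $d_j\le\beta\le1/5$, so $V=e^{5D/4}$ satisfies $1/q\le4V$. If $N$ bits change, then $5D'\le D+N$. Lemma 1(c) gives $E[e^N]\le e\lambda\,e^{(e-1)(D+1)}$, and hence $E[e^{5D'}]\le e^e\lambda\,e^{eD}$. By Jensen's inequality, (15) holds with $\alpha=1/4$ and $\kappa=e/5$. Thus $K=1$.

*The general case.* Let $h(d)=1-\prod_{r\ge0}(1-\beta^rd)$. Then
$$d\le h(d)\le d/(1-\beta),\qquad h(d)=d+(1-d)h(\beta d),\qquad h(\beta)=1-\theta_1.$$
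Since $h$ is increasing, it follows that both $h(\beta d)$ and $(1-d)h(\beta d)+d\,h(\beta(1-d))$ are at most
$$h(d)-\theta_1d\le\big(1-\theta_1(1-\beta)\big)h(d).$$
Define
$$V=\prod_{j\text{ unsettled}}\Big(1+\frac{h(d_j)}{1-\beta}\Big).$$
Each factor is at least $1/(1-d_j)$, so $1/q\le4V$.

Consider an unsettled bit that either keeps its value or is drawn as a single sample. The excess of its factor over 1 shrinks in expectation by a constant factor. Since the factors are bounded, the expected new factor is at most the old one raised to a constant power $\kappa<1$. A sampled settled bit contributes an expected factor $1+O(1/n)$, and the pivot contributes $O(1)$. The density bound in Lemma 1(c) now gives (15) with $\alpha=1$.

*Part (a).* If $D\le3$, then $V=O(1)$, so $\sigma\le\lambda+4V=O(\lambda)$. By Young's inequality, (15) implies $E[V']\le V/2+O(\Lambda)$ in every state. Iterating proves (a).

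*Part (b).* By Lemma 2(a), the expected number of pivots and $E[\sum_sD_s]$ are both $O(n)$.

We have $V_1\le e^{O(n)}$. By (15) and Jensen's inequality, $E[V_{s_0}]=O(\Lambda)$ for some $s_0=O(\ln n)$. The states before $s_0$ have total expected cost $n^{o(1)}$ by Lemma 7.

Let $b_s=E[V_s\mathbf 1\{D_s>1\}]$. The value $D$ can grow only in a step with a pivot, so
$$b_{s+1}\le b_s/2+O(\Lambda)\big(P(D_s>1)+P(\text{step }s+1\text{ has a pivot})\big).$$
Hence $\sum_{s\ge s_0}b_s=O(\Lambda n)$. The states with $D>1$ therefore have total expected cost $O(\Lambda n)$.

In a state with $D\le1$, we have $q=\Omega(1)$ and
$$\sigma A=O\big(\lambda D+\Lambda\min\{1,\lambda Z\}\big).$$
Since $q_i\ge qd_i$, the next step has a pivot with probability at least $G(qZ)=\Omega(\min\{1,\lambda Z\})$. So these states also contribute $O(\Lambda n)$. □
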